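# The statistical cost of non-Markovian behavior policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-Markovian policy with finite occupancy measure has a Markovian counterpart with the same occupancy. Laroche, Tachet des Combes and Buckman proposed using this equivalence to transfer guarantees from Markovian to non-Markovian datasets at no cost. We prove that there is a cost, and we determine it for behavioral cloning. With $S$ states, $N$ episodes and normalized returns, a Markovian policy can be cloned from its unordered transitions with expected loss $S/N$. For a fixed non-Markovian policy whose episodes have length at most $H$, we show that the optimal worst-case loss is $\min\{\sqrt{S/N},\,S\sqrt H/N\}$, up to logarithmic factors.

The lower bound covers every algorithm that sees only the unordered transitions, even if it outputs a non-Markovian policy. The maximum likelihood estimate attains it. The cost disappears when the order of the transitions is kept.

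## 1 Introduction

Guarantees in offline reinforcement learning (RL) often assume that the data come from a *Markovian* policy, whose actions depend only on the current state. Real datasets come from people, hierarchical controllers and learning agents, all of which have memory.

Laroche, Tachet des Combes and Buckman [1] address this mismatch through occupancy measures (see also [2], and [3, Lemma 2] for the finite-occupancy case used here). They replace a policy $\beta$ by a Markovian policy $\tilde\beta$ with the same expected number of visits to each state-action pair. They argue that sample-based algorithms, which ignore how transitions are arranged into trajectories, can then be analyzed as if $\tilde\beta$ had collected the data.

However, equal expected counts need not give equally useful datasets. Our main contribution is a lower bound that measures the difference for the estimation step in [1]: recovering a policy that performs as well as $\beta$, without using rewards.

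**Theorem 1** (Summary of Proposition 1 and Theorems 2 and 3). *Let $H\ge C$ and $C\log^2H\le S\le N/C$, for an absolute constant $C$. Consider cloning from the unordered transitions of $N$ independent episodes of length at most $H$. The optimal worst-case expected loss is of order $S/N$ for Markovian policies. For general policies it is*
$$\frac SN\cdot\min\Big\{\sqrt H,\ \sqrt{N/S}\Big\},$$
*up to factors logarithmic in $NH$.*

The closest statistical result is due to Rajaraman et al. [4]. For Markovian experts in finite-horizon problems, they prove an expected loss of $O(S\log N/N)$ in our normalization, whatever the number of actions, and a lower bound of order $S/N$. Foster et al. [5] treat general policy classes.

Known obstacles caused by memory are of other kinds. Markovian policies cannot match every return distribution [6], and history-dependent logging can make off-policy evaluation exponentially hard under partial observability [7]. In our setting the state is observed, a Markovian policy matches the expert exactly, and the ordered data allow the rate $S/N$. Our mechanism is related to the bias of sample means under adaptive sampling [8, 9]. Here no function of the counts can remove the bias.

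Section 1.1 gives a simple example, and Sections 1.2 and 1.3 set up the problem. Section 2 states and discusses the results, and Section 3 applies them. Section 4 proves the lower bound, and Section 5 concludes. The upper bounds are proved in the appendix.

### 1.1 Illustrative example

The effect is easiest to see when memory persists across episodes. Take $S\ge2$ states, a uniform initial state, and two actions that both end the episode. In each state, one action chosen uniformly at random is good and pays 1, and the other pays 0. Let $N$ be a multiple of 4 and put $\nu=N/S$.

The agent plays the good action during the first $N/4$ episodes. Let $u_s$ count its visits to $s$ in this period, and let $n_s$ count all its visits to $s$. On the event $E_s=\{u_s>\nu/4\}$, it keeps playing the good action in $s$. Otherwise it plays the bad action on the next $u_s$ visits and tosses a fair coin afterwards.

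On $E_s^c\cap\{n_s\ge\nu/2\}$, the counts say nothing about which action is good in $s$. Any learner that sees only counts therefore earns in $s$, on average, at most
$$\tfrac12+\tfrac12\mathbb P(E_s)+\tfrac12e^{-\nu/8}.$$
Since $\mathbb E[n_s\mid u_s]=u_s+3\nu/4$, the agent's expected total reward in $s$, divided by $\nu$, is at least
$$\frac12+\frac{\mathbb E[n_s\mathbf 1_{E_s}]}{2\nu}=\frac12+\frac12\mathbb P(E_s)+\frac{\mathbb E(u_s-\nu/4)^+}{2\nu}.$$
For large $\nu$, the difference is of order $\nu^{-1/2}=\sqrt{S/N}$. For a Markovian agent, the empirical action frequencies are unbiased in every visited state and lose at most $(1-1/S)^N\le S/N$.

The agent observes a fluctuation and hides one of its two signs. Our main theorem obtains a similar effect from a policy that resets its memory at every episode, as the occupancy theorem of [1] requires.

### 1.2 Background and notations

A Markov decision process (MDP) has a set $\mathcal S$ of $S$ states, a finite action set $\mathcal A$, and a terminal state $s_f\notin\mathcal S$. The initial distribution $p_0$ and the kernels $p(\cdot|s,a)$ are distributions on $\mathcal S\cup\{s_f\}$. Mean rewards $r(s,a)$ are nonnegative and undiscounted, and $\rho^\pi$ denotes the expected return of $\pi$.

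All MDPs are *normalized*: every policy has expected return at most 1 from every state. After rescaling rewards, this includes finite-horizon problems with time in the state, and discounted problems with discounting implemented as termination.

**Definition 1** (Log). A *log* is a concatenation $(X_k,A_k)_{k\le T}$ of $N$ complete episodes, with $X_{T+1}=s_f$. Each episode opens with a dummy position, whose state is $s_f$ and whose dummy action has kernel $p_0$ and reward 0. The length of an episode is its number of other positions.

We write $p_k=p(\cdot|X_k,A_k)$ and $r_k=r(X_k,A_k)$, and $p_kf$ is the mean of $f$ under $p_k$. Functions on $\mathcal S$ are extended by $f(s_f)=0$. The counts $n(s)$, $n(s,a)$ and $n(s,a,s')$ are taken over the log.

**Definition 2** (Behavior). A *behavior* $\beta$ chooses each action from the past of the log, possibly at random, and has $\mathbb ET<\infty$. It is a *policy* if it uses only the current episode, so that episodes are i.i.d. It is *Markovian* if it uses only the current state.

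For any behavior, set $\mu^\beta(s,a)=\mathbb E[n(s,a)]/N$ and $\rho^\beta=\sum_{s,a}\mu^\beta(s,a)r(s,a)$. For a policy these are the usual occupancy and return, and the equivalent Markovian policy is $\tilde\beta(a|s)=\mu^\beta(s,a)/\mu^\beta(s)$.

### 1.3 Sample-based rules

**Definition 3** (Rule). A *rule* maps a log, possibly at random, to a policy $\hat\pi$. It is *sample-based* if it uses only the counts $n(s,a,s')$. Its *gap* is
$$\Delta=\rho^\beta-\mathbb E[\rho^{\hat\pi}].$$

A rule knows $\mathcal S$, $\mathcal A$, $N$ and any bound on episode length. As in [4], it is not given the dynamics, the rewards or the behavior. The standard sample-based rule is the maximum likelihood estimate (MLE), $\hat\beta(a|s)=n(s,a)/n(s)$, completed arbitrarily in unvisited states.

The next proposition is our benchmark. We need it because the bound of [4] does not cover MDPs with cycles.

**Proposition 1.** *Some rule has $\Delta\le S/N$ for every behavior. Some sample-based rule has $\Delta\le S/N$ for every Markovian behavior.*

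The proof is in Appendix A.3. The order $S/N$ is optimal for $2\le S\le N$, by the missing-mass argument of [4]. In the MDP of Section 1.1, give each state initial probability $1/N$ and let the agent always play the good action. Every rule then has average gap at least $\frac S{2N}(1-1/N)^N\ge \frac{S}{8N}$.

## 2 The cost of memory

**Theorem 2** (**Lower bound for sample-based rules**). *There are absolute constants $c,C>0$ with the following property. Let $H\ge C$ and $C\log^2H\le S\le N/C$. There is an action set, of size polynomial in $NH$, on which every sample-based rule has*
$$\Delta\ \ge\ c\,\min\left\{\sqrt{\frac SN},\ \frac{S\sqrt H}{N\log H}\right\}$$
*for some MDP with $S$ states and some policy $\beta$ whose episodes have length at most $H$.*

**Remark:** Apply the theorem to the sample-based rule of Proposition 1. In the resulting MDP, this rule has gap at most $S/N$ on data from $\tilde\beta$, and at least the bound above on data from $\beta$. The two policies have the same return and the same expected counts. By Theorem 2, no other sample-based rule restores the worst-case guarantee.

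**Tightness:** The MLE matches the lower bound up to logarithms (proof in Appendices A.1 and A.2).

**Theorem 3** (**Upper bounds for the MLE**). *Let $H\ge1$.*

1. *For every policy whose episodes have length at most $H$, the MLE has $\Delta\le6S\sqrt{H\log(2N)}/N$.*
2. *For every behavior whose mean episode length is at most $H$, the MLE has $\Delta\le3\sqrt{S\log(4NH)/N}$.*

**Corollary 1.** *For $H\ge C$, $S\ge C\log^2H$ and small $\varepsilon$, the number of episodes that sample-based rules need to guarantee $\Delta\le\varepsilon$ is*
$$\frac S\varepsilon\min\Big\{\sqrt H,\frac1\varepsilon\Big\}$$
*up to logarithmic factors. For Markovian policies it is of order $S/\varepsilon$.*

**Inter-episode memory:** Section 1.1 shows that part 2 of Theorem 3 is tight up to a logarithm already for $H=1$ and two actions. Together, the results give the following optimal gaps, where $\tilde\Theta$ hides logarithms of $NH$.

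| Behavior | Sample-based rules | All rules |
|---|---|---|
| Markovian policy | $\Theta(S/N)$ | $\Theta(S/N)$ |
| Any policy | $\tilde\Theta(\min\{\sqrt{S/N},S\sqrt H/N\})$ | $\Theta(S/N)$ |
| Inter-episode memory | $\tilde\Theta(\sqrt{S/N})$ | $\Theta(S/N)$ |

**Scope:** The construction for Theorem 2 uses cycles and many actions. The upper bounds allow both and do not depend on $|\mathcal A|$. The lower bounds do not cover algorithms that use rewards or time stamps. We have not optimized the constants.

## 3 Direct applications

### 3.1 Offline RL: estimated baselines

To extend safe policy improvement with an estimated baseline [10], Laroche et al. [1] write
$$\rho^\pi-\rho^\beta=(\rho^\pi-\rho^{\hat\beta})+(\rho^{\hat\beta}-\rho^{\tilde\beta})+(\rho^{\tilde\beta}-\rho^\beta).$$
Without discounting, their estimate $\hat\beta$ is the MLE. The last term vanishes by occupancy equivalence. The middle term has expectation $-\Delta$, and its law depends on $\beta$ itself, because $\beta$ collected the data.

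Theorem 2 shows that bounds on this term for sample-based estimates do not transfer in general from $\tilde\beta$ to $\beta$. It does not contradict the particular bounds of [10], which decay as $N^{-1/2}$. Theorem 3 supplies a valid and nearly optimal bound in expectation.

### 3.2 Experience replays

Cloning from a shuffled buffer of triples $(s,a,s')$ is sample-based. If a learning agent filled the buffer, Section 1.1 shows that order $S/\varepsilon^2$ episodes can be necessary. Storing each transition's position in the log reduces this to $S/\varepsilon$, by Proposition 1.

## 4 Proof of Theorem 2

A rare long episode will visit each state many times and observe a fluctuation there. When the fluctuation would help the learner, the episode dilutes it with fresh samples. When it would hurt, the episode leaves it in the data. The learner must be prevented from revisiting states in the same way, so we place them on rings that only the behavior policy knows how to circle.

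We construct a random instance and bound the average gap of an arbitrary sample-based rule.

**Parameters.** Let $B=10^6$. For an odd integer $\ell$, put
$$\kappa=\lceil\log_2\ell\rceil,\qquad \eta=\frac1{2+2\kappa(B+1)},\qquad G=\lceil\eta^{-1}\log\ell\rceil=O(\log^2\ell).$$
Take the largest odd $\ell\le\min\{N/(16S),\,c_0H/\log^2H\}$, where the absolute constant $c_0$ is small enough that $3G(B+1)\ell+1\le H$. If $C$ is large, then $4G\le S$ and $\ell$ exceeds any prescribed constant. It suffices to prove an average gap of at least a constant times $S\sqrt\ell/N$.

**The MDP.** There are $\lfloor S/(4G)\rfloor$ disjoint rings, each made of $G$ gadgets indexed cyclically. Gadget $i$ has four states $z_i,x_i,y_i^+,y_i^-$ and an independent uniform sign $\sigma_i$. Each ring state has initial probability $q=16\ell/N$. The remaining initial mass is on $s_f$, and leftover states are unreachable. At least $S/2$ states lie in rings, so an episode starts in a ring with probability at least $8S\ell/N$.

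Actions come in pools of size $K=N^2(NH)^2$. A *door* from $s$ to $s'$ consists of two pools at $s$. Its *safe* actions lead to $s'$. Its *risky* actions lead to $s'$ or end the episode, each with probability $1/2$.

| State | Pools | Payoff if the episode ends from this state |
|---|---|---|
| $z_i$ | a door to $x_i$ and a door to $z_{i+1}$ | $1/2$ |
| $x_i$ | one pool for each $\tau\in\{-1,0,1\}$, leading to $y_i^o$ with probability $(1+o\tau)/2$, for $o=\pm1$ | $0$ |
| $y_i^o$ | a door to $z_{i+1}$ | $(1-o\sigma_i)/2$ |

All other actions are *stop* actions, which end the episode. We take $|\mathcal A|=NH+4N^2K$ and assign actions to pools by an independent uniform permutation at each state. The return of an episode is its final payoff, so the MDP is normalized.

**The policy.** The policy $\beta$ depends on the instance. Whenever it needs an action of some kind, it draws one uniformly among those of that kind.

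A *trial* at $x_i$ uses $\tau=-1,0,1$ with probabilities $1/4,1/2,1/4$. If it leads to $y_i^u$, its *outcome* is $u$ and its *hidden bit* is $b=2\tau-u$. The pair $(u,b)$ is uniform on $\{\pm1\}^2$. Playing the same action again leads to $y_i^o$ with probability
$$\frac12+\frac{o(u+b)}4.\tag{1}$$

An episode starting at the state $z_1$ of a ring is *long* with probability $1/(16\ell)$. All other episodes that start in a ring are *short*.

- A short episode that starts at a $y$ or $z$ state first plays a risky action of a uniformly chosen door. If a short episode starts at or reaches an $x$ state, it makes one trial. It then stops, unless it has already ended.
- A long episode uses only safe actions at doors. It first makes $\ell$ laps, with one *voting* trial per gadget in each lap. Its *vote* in gadget $i$ is the majority of the $\ell$ hidden bits obtained there. It then makes $B\ell$ more laps. In these laps it makes a *padding* trial in gadget $i$ if its vote was $-\sigma_i$, and otherwise goes directly from $z_i$ to $z_{i+1}$. It finally stops at $z_1$.

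Every episode has length at most $H$. No episode ends from an $x$ state, and the two $y$ states of a gadget are equally likely endings. In every instance, $\beta$ therefore has mean payoff exactly $1/2$ given that it starts in a ring.

**Step 1: an ideal experiment.** The real experiment draws an instance and a log, applies the rule, and runs its output for one *test episode*. The *skeleton* of the log records its states, the role of each episode and trial, and the kind of every action that is not a trial. It omits action names and hidden bits.

The ideal experiment draws the skeleton, signs and hidden bits with the same law. At each state, it gives the logged actions distinct, uniformly random names. In the test episode, a logged action keeps its kind, and every action not logged at the current state is a stop action.

In the real log, some state-action pair repeats with probability at most $(NH)^2/K=N^{-2}$. Given the skeleton, signs, bits and the absence of repeats, the names have the ideal law. The first unlogged state-action pair played in the test episode fails to be a stop action with probability at most $4K/(|\mathcal A|-NH)=N^{-2}$. The two experiments can thus be coupled to agree except with probability $2/N^2$. From now on we use the ideal one.

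**Step 2: conditioning on the skeleton.** Each pair $(u,b)$ has probability $1/4$. Given the skeleton, the signs and bits are therefore uniform over the configurations in which each long episode votes $-\sigma_i$ where it padded and $\sigma_i$ where it did not.

It follows that the families $(\sigma_i,\text{bits of gadget }i)$ are conditionally independent. Each is invariant under changing all its signs, so $\sigma_i$ and every bit have conditional mean zero. Let
$$\alpha=2^{-(\ell-1)}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{\sqrt{2\ell}}$$
be the correlation between one of $\ell$ fair signs and their majority. The bit $b$ of a trial in gadget $i$ satisfies
$$\mathbb E[\sigma_ib\mid\text{skeleton}]=\begin{cases}\alpha&\text{for a voting trial whose episode did not pad }i,\\-\alpha&\text{for a voting trial whose episode padded }i,\\0&\text{otherwise.}\end{cases}\tag{2}$$

For each pair $(s,s')$, the counts reveal only the set of names that led from $s$ to $s'$. Given the skeleton, these sets are independent of the signs and bits. Given the sets too, their matchings to the log's positions with transition $s\to s'$ are uniform. The matchings are independent of one another and of the signs and bits. Thus, on its first visit to $s$, a test episode that plays a name from this set plays the action of a uniformly random such position.

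**Step 3: regular skeletons.** Fix a ring and condition on the test episode starting in it. Its initial state is uniform on the ring and independent of the log. The number $J$ of long episodes in this ring is binomial with parameters $N$ and $1/N$. Call the skeleton *regular* if the following hold in this ring:

- (a) Short episodes cross every door at least $\ell$ times.
- (b) Short episodes make at most $39\ell$ trials in every gadget.
- (c) For every long episode and gadget, each outcome occurs in at least a quarter of the voting trials, and in at least a quarter of the padding trials.
- (d) $J\le\kappa$.

The counts in (a) are binomial with mean at least $Nq/8=2\ell$. Those in (b) are binomial with mean at most $5Nq/4=20\ell$. By Chebyshev's inequality and $\mathbb EJ=1$, conditions (a), (b) and (c) fail with probabilities at most $6G/\ell$, $G/\ell$ and $8G/\ell$. Condition (d) fails with probability at most $1/(\kappa+1)!\le1/\ell$. The event $\mathcal E$ that the skeleton is regular therefore satisfies
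$$\mathbb P(\mathcal E^c)\le16G/\ell.\tag{3}$$

**Step 4: the test episode rarely completes a lap.** Its *first lap* lasts until it ends or re-enters its starting gadget. No state is visited twice during this lap.

Fix a regular skeleton and consider a visit to a $y$ or $z$ state in the first lap. An unlogged action ends the episode. An action logged as ending an episode is risky or a stop action, so it ends the test episode with probability at least $1/2$. By Step 2 and (a), an action logged as crossing a door ends it with conditional probability at least
$$\frac12\cdot\frac{\ell}{\ell+\#\{\text{safe crossings of that door in the log}\}}.\tag{4}$$
There are at most $\kappa(B+1)\ell$ safe crossings, so (4) is at least $\eta$. A full lap requires at least $G$ door crossings. Hence
$$\mathbb P(\mathcal E\text{ and the lap is completed})\le(1-\eta)^G\le1/\ell.\tag{5}$$

**Step 5: the loss in one gadget.** Put $W=1-2\cdot\text{payoff}$. Let $W_i=W$ if the test episode ends from gadget $i$ during its first lap, and $W_i=0$ otherwise. Ending from $z_i$ gives $W_i=0$. If the test episode starts at $y_i^o$, then $W_i$ has mean zero given the skeleton, because its first step is independent of $\sigma_i$.

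It remains to consider a first-lap visit to $x_i$. Let $\mathcal H$ record the skeleton, the counts, all internal randomness of the rule and its output, and the test episode up to this visit. So far the test episode has used nothing about $\sigma_i$, the bits of gadget $i$, or the matchings at $x_i$ and $y_i^\pm$. Given $\mathcal H$, these still have the law of Step 2.

If the action played at $x_i$ is unlogged, then $W_i=1$. Otherwise it was logged with some outcome $u$. Its hidden bit $b$ is that of a uniformly random trial at $x_i$ with outcome $u$.

The action that would be played next at $y_i^o$ is determined by $\mathcal H$ and $o$. Let $e_o$ be the conditional probability that it ends the episode. The kind of that action is independent of $(\sigma_i,b)$ and of the transition out of $x_i$. Using (1) and $\mathbb E[\sigma_i\mid\mathcal H]=0$,
$$\mathbb E[W_i\mid\mathcal H]=\sum_{o=\pm1}o\,e_o\,\mathbb E\Big[\sigma_i\Big(\frac12+\frac{o(u+b)}4\Big)\,\Big|\,\mathcal H\Big]=\frac{e_++e_-}4\,\mathbb E[\sigma_ib\mid\mathcal H].\tag{6}$$
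We need two bounds on (6), both on $\mathcal E$.

*The possible gain is small.* Suppose $j\ge1$ long episodes padded gadget $i$. At most $j\ell$ trials with outcome $u$ contribute $-\alpha$ in (2). By (c), at least $jB\ell/4$ trials have that outcome. Thus $\mathbb E[\sigma_ib\mid\mathcal H]\ge-4\alpha/B$, which also holds when $j=0$. Since $\mathbb E[b\mid\mathcal H]=0$, each $y_i^o$ is reached with conditional probability at least $1/4$. Therefore
$$\mathbb E[W_i\mid\mathcal H]\ge-\frac{4\alpha}B\,\mathbb P(\text{the episode ends from gadget }i\text{ in its first lap}\mid\mathcal H).\tag{7}$$

*An unpadded gadget causes a loss.* Suppose $J=1$ and the long episode did not pad gadget $i$. Each door out of $y_i^\pm$ then has at most $\ell$ safe crossings, so $e_+,e_-\ge1/4$ by Step 4. By (b) and (c), voting trials make up at least a fraction $(\ell/4)/(40\ell)=1/160$ of the trials with outcome $u$. Therefore
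$$\mathbb E[W_i\mid\mathcal H]\ge\frac\alpha{1280}.\tag{8}$$
Both bounds also hold when the action at $x_i$ is unlogged.

**Step 6: summing the losses.** With probability
$$\frac14\Big(1-\frac1N\Big)^{N-1}\cdot\frac12\ge\frac1{22},$$
the test episode starts at an $x$ state, $J=1$, and the starting gadget is unpadded. On the intersection of this event with $\mathcal E$, apply (8) to the starting gadget. Apply (7) to all other first-lap visits to $x$ states on $\mathcal E$. The episode ends at most once, so these other visits contribute at least $-4\alpha/B$ in total. Using (3), (5) and $W\ge-1$,
$$\mathbb EW\ \ge\ \alpha\Big(\frac1{22\cdot1280}-\frac4B\Big)-O\Big(\frac G\ell\Big)\ \ge\ \frac{c_1}{\sqrt\ell}$$
for an absolute constant $c_1>0$ and all large $\ell$.

The same bound holds in every ring, while $\beta$ has mean payoff $1/2$ there. In the real experiment, the average gap is therefore at least
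$$\frac{8S\ell}N\cdot\frac{c_1}{2\sqrt\ell}-\frac2{N^2}\ \ge\ \frac{c_1S\sqrt\ell}N.$$
Some instance has at least this gap. ∎

## 5 Conclusion

Occupancy equivalence preserves expected counts and returns, but it does not preserve the guarantees of sample-based learning. For behavioral cloning, memory multiplies the optimal loss by $\min\{\sqrt H,\sqrt{N/S}\}$ up to logarithms, unless the order of the data is kept. We leave open the exact logarithmic factors, and the rate for a fixed policy when the action set is bounded or the MDP is acyclic.

## A Upper bounds

In A.1 and A.2, let $\mathcal V\subseteq\mathcal S$ be the set of visited states, and stop the MLE when it leaves $\mathcal V$. Let $V\in[0,1]^{\mathcal S}$ be the value of this stopped policy in the true MDP, with $V=0$ outside $\mathcal V$. Rewards are nonnegative, so $\rho^{\hat\beta}\ge p_0V$.

In these two sections, $j$ ranges over non-dummy positions. Put $R=\sum_jr_j$, so that $\mathbb ER=N\rho^\beta$. The Bellman equation reads
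$$n(s)V(s)=\sum_{j:X_j=s}(r_j+p_jV).\tag{9}$$

### A.1 Proof of Theorem 3, part 1

We use leave-one-out stability [11], and control it through the determinant expansion behind the matrix-tree theorem. We may assume $S\le N$, since the bound is otherwise trivial.

For episode $i$, let $Z_i(f)$ be the sum of $f(X_{k+1})-p_kf$ over its positions, including the dummy one. Summing (9) over states gives $R-Np_0V=\sum_iZ_i(V)$. Hence
$$N\Delta\le\mathbb E\sum_iZ_i(V).\tag{10}$$
For fixed $f\in[0,1]^{\mathcal S}$, Hoeffding's lemma shows that $Z_i(f)$ is centered and sub-Gaussian with variance proxy $(H+1)/4\le H/2$. We will use the standard bound $\sqrt{2v\log m}$ on the expected maximum of $m$ centered sub-Gaussian variables with proxy $v$.

**Leverage.** For weights $w=(w_j)$, let $L(w)$ be the $\mathcal V\times\mathcal V$ matrix whose row $s$ is the restriction to $\mathcal V$ of
$$\sum_{j:X_j=s}w_j(\delta_s-p_j).$$
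Then $L=L(\mathbf 1)=\operatorname{diag}(n)(I-P)$, where $P$ is the transition matrix of the stopped MLE. From each visited state, the log exhibits a path to $s_f$ that has positive probability under the MLE. So $L$ is invertible. Its inverse $\Gamma$ satisfies
$$\Gamma(x,s)=h_s(x)\Gamma(s,s),$$
where $h_s(x)$ is the probability that the stopped MLE reaches $s$ from $x$. We set $h_s(x)=0$ if $s$ or $x$ is unvisited.

Define
$$e_j=1-p_jh_{X_j},\qquad \lambda_j=e_j\Gamma(X_j,X_j),\qquad d_j=r_j+p_jV-V(X_j).$$
Then $\lambda_j\ge0$ and $\sum_{j:X_j=s}\lambda_j=(L\Gamma)(s,s)=1$ for $s\in\mathcal V$. If $\Lambda_i$ is the sum of $\lambda_j$ over episode $i$, it follows that $\sum_i\Lambda_i\le S$.

We also have $|d_j|\le e_j$. To see this, start at $X_j$, play $A_j$, and follow the stopped MLE until the first return to $X_j$. Let $u_j$ be the expected reward collected. Repeating this at every return earns $u_j\sum_{t\ge0}(1-e_j)^t\le1$, so $0\le u_j\le e_j$. The claim follows from $d_j=u_j-e_jV(X_j)$.

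**Removing one episode.** A superscript $(i)$ marks objects computed without episode $i$. Suppose $\Lambda_i\le1/2$. Then episode $i$ is not the only visitor of any state, so $\mathcal V^{(i)}=\mathcal V$.

Expand $\det L(w)$ by multilinearity in the rows. It is affine in each $w_j$, and each coefficient has the form $\det(I-Q)\ge0$ for a substochastic matrix $Q$. The same holds for principal minors.

By Jacobi's formula, the monomials containing $w_j$ sum to $\lambda_j\det L$ at $w=\mathbf 1$. Setting the weights of episode $i$ to zero therefore gives $\det L^{(i)}\ge(1-\Lambda_i)\det L$, and it can only decrease principal minors. Cramer's rule yields
$$\Gamma^{(i)}(s,s)\le2\Gamma(s,s).$$

Subtracting the two versions of (9) gives $L^{(i)}(V-V^{(i)})=\sum_{j\in i}d_j\delta_{X_j}$. Thus
$$V-V^{(i)}=\sum_{j\in i}d_j\,\Gamma^{(i)}(X_j,X_j)\,h^{(i)}_{X_j},\tag{11}$$
and the absolute values of the coefficients sum to at most $2\Lambda_i$.

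**Summing over episodes.** Let $Y$ be the maximum of $|Z_i(V^{(i)})|$ and $|Z_i(h_s^{(i)})|$ over all $i$ and $s$. The functions $V^{(i)}$ and $h_s^{(i)}$ are independent of episode $i$. Writing $\xi=\log(2(N+1)^2)$, we get $\mathbb EZ_i(V^{(i)})=0$ and $\mathbb EY\le\sqrt{H\xi}$.

Let $\mathcal I=\{i:\Lambda_i>1/2\}$, so that $|\mathcal I|\le2S$. For $i\notin\mathcal I$, (11) gives $Z_i(V)\le Z_i(V^{(i)})+2\Lambda_iY$. For $i\in\mathcal I$, the quantity $Z_i(V^{(i)})+2\Lambda_iY$ is nonnegative. Hence
$$\sum_iZ_i(V)\le\sum_iZ_i(V^{(i)})+2SY+\sum_{i\in\mathcal I}Z_i(V).$$

By linearity, the last term is at most the maximum of $\sum_{i\in\mathcal J}Z_i(f)$ over $|\mathcal J|\le2S$ and $f\in\{0,1\}^{\mathcal S}$. There are at most $e^{S\xi}$ such sums, each with variance proxy at most $SH$. Their maximum has expectation at most $S\sqrt{2H\xi}$. By (10) and $\xi\le3\log(2N)$,
$$N\Delta\le(2+\sqrt2)S\sqrt{H\xi}\le6S\sqrt{H\log(2N)}.\qquad∎$$

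### A.2 Proof of Theorem 3, part 2

We use the standard method of mixtures. For $g\in[0,1]^{\mathcal S}$, let
$$M(g)=\sum_{k\le T}\big(g(X_{k+1})-\log p_ke^g\big).$$
The variable $e^{M(g)}$ is a stopped nonnegative martingale, so $\mathbb E\int_{[0,1]^{\mathcal S}}e^{M(g)}dg\le1$. The function $M$ is $2T$-Lipschitz in the supremum norm. Integrating over a cube of side $1/(2T)$ that contains a maximizer shows that the integral is at least $e^{\max M-1}(2T)^{-S}$. Jensen's inequality and $\mathbb ET\le2NH$ give
$$\mathbb E\max M\le1+S\log(4NH)\le D,\qquad D=2S\log(4NH).$$

Take $\theta\in(0,1]$, and put $U=1+\theta V$ on $\mathcal S\cup\{s_f\}$. By (9) and concavity,
$$n(s)\log U(s)\ge\sum_{j:X_j=s}\log(p_jU+\theta r_j).$$
Normalization gives $p_jU+\theta r_j\le1+\theta$. Since $\log(y/x)\ge(y-x)/y$,
$$M(\log U)\ge\sum_j\log\frac{p_jU+\theta r_j}{p_jU}-N\log p_0U\ge\frac{\theta R}{1+\theta}-N\theta\,p_0V.$$
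Taking expectations yields $\Delta\le\theta+D/(N\theta)$. If $D\le N$, choose $\theta=\sqrt{D/N}$ to get $\Delta\le2\sqrt{D/N}$. If $D>N$, this bound is trivial. ∎

### A.3 Proof of Proposition 1

The rule joins pieces of logged trajectories, an idea used for policy evaluation in [12]. Let $\operatorname{last}(k,s)$ be the largest $j\le k$ with $X_j=s$, or 0 if there is none.

The output policy keeps a pointer into the log, initially uniform over the $N$ dummy positions. On reaching $s\in\mathcal S$ with pointer $k$, it moves the pointer to $j=\operatorname{last}(k,s)$ and plays $A_j$. If $j=0$, it *fails* at $s$ and acts arbitrarily from then on.

Let $w_j$ be $N$ times the expected number of times the pointer is placed at $j$ before failure, given the log. Let $\mathcal F_j$ be generated by the first $j$ state-action pairs. We claim that
$$\mathbb E[w_j\mid\mathcal F_j]\le1\quad\text{on }\{j\le T\}.\tag{12}$$
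Dummy positions have $w_j=1$. Let $w_j^t$ count only the initial placement and the first $t$ moves. At a non-dummy position, $w_j^0=0$ and
$$w_j^{t+1}=\sum_{j\le k\le T}\mathbf 1\{\operatorname{last}(k,X_j)=j\}\,w_k^t\,p_k(X_j).$$
The event $\{k\le T\}$ and the factors other than $w_k^t$ are $\mathcal F_k$-measurable. By induction on $t$,
$$\mathbb E[w_j^{t+1}\mid\mathcal F_j]\le\mathbb E\Big[\sum_{j\le k\le T}\mathbf 1\{\operatorname{last}(k,X_j)=j,\ X_{k+1}=X_j\}\,\Big|\,\mathcal F_j\Big]\le1,$$
because only the next visit to $X_j$ is counted. Monotone convergence proves (12).

In the same way, the probability $\phi(s)$ of failing at $s$ satisfies
$$N\phi(s)=\mathbb E\sum_{k\le T}\mathbf 1\{\operatorname{last}(k,s)=0\}\,w_k\,p_k(s)\le\mathbb P(s\text{ is visited})\le1.$$

Let $\bar\mu$ be the output's occupancy before failure, averaged over the log. By (12), $d=\mu^\beta-\bar\mu$ is nonnegative, and it is finite since $\mathbb ET<\infty$. Subtracting the flow equations of the two occupancies gives
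$$\sum_ad(s,a)=\phi(s)+\sum_{x,a}d(x,a)p(s|x,a).$$
The optimal value $V^*\in[0,1]^{\mathcal S}$ satisfies $r(s,a)\le V^*(s)-\sum_xp(x|s,a)V^*(x)$. Therefore
$$\Delta\le\sum_{s,a}d(s,a)r(s,a)\le\sum_s\phi(s)V^*(s)\le S/N.$$

Finally, if $\beta$ is Markovian, the probability of a log depends only on its counts $n(s,a,s')$. This is the classical partial exchangeability of Markov chains [13]. Given the counts, the log is uniform among the logs that have those counts. A sample-based rule can draw such a log and apply the rule above, with the same gap. ∎
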